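\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\mathrm{dist}}

\title{Instance-Optimal Last-Iterate Convergence of Stochastic\\ Subgradient Descent with Re-Anchoring for Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryu, Yuan, and Yin proved that anchored simultaneous descent with stochastic subgradients converges in $L^2$, without a rate, to a saddle point of a convex-concave function. Under the same assumptions, we obtain a rate that is optimal on each individual problem up to a logarithm. Our method moves the anchor periodically and sets the learning rate from the distance between consecutive anchors. First, we show that its iterates converge almost surely and in $L^2$. Second, we bound their distance to the limit after $k$ steps by $\mathcal O(\psi(\mathcal O(\sqrt{\log k/k}))+k^{-q})$. Here $\psi$ is the modulus of continuity of the inverse subdifferential, which the method does not know, and $q$ is any prescribed exponent. Finally, we show that $\psi(c/\sqrt k)$ is a local minimax lower bound for every problem, and that no algorithm satisfies our bound with a smaller logarithm. No smoothness, bounded domain, or uniqueness of the solution is assumed.
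\end{abstract}

\section{Introduction}
Simultaneous gradient descent can cycle on a convex-concave minimax problem. Ryu, Yuan, and Yin \cite{RYY} showed that a vanishing pull towards the starting point, called anchoring, stops the cycling even when the cost is nonsmooth and the subgradients are noisy. Their main result \cite[Theorem 4]{RYY} is that the last iterate converges in $L^2$ to a saddle point.

That theorem does not say how fast the iterates converge. No single rate can hold for all problems, because the cost may be arbitrarily flat near its saddle points. There is, however, a natural target for each problem. With $k$ noisy samples, a subgradient of norm $1/\sqrt k$ cannot be told apart from zero. So one can at best hope to be as close to the solution set as the points with such subgradients are.

This work gives one method that meets this target on \textbf{every} problem covered by \cite[Theorem 4]{RYY}, up to a logarithm and a remainder of arbitrarily high polynomial order. The guarantee holds for the points at which the oracle is queried, with no averaging and no known horizon.

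\paragraph{Organization.}
Section~\ref{s:fixed} sets up the problem and shows that the fixed anchor of \cite{RYY} is slow even on a bilinear cost. Section~\ref{s:re} introduces re-anchoring, motivates it with a differential equation, and states the main theorem. Section~\ref{s:lower} gives lower bounds for arbitrary algorithms. All proofs are in the appendix.

\paragraph{Contribution.}
The \textbf{main contribution} is Theorem~\ref{thm:main}. It strengthens the conclusion of \cite[Theorem 4]{RYY} to almost sure and $L^2$ convergence with a nonasymptotic, dimension-free bound, and it allows constraints. Theorems~\ref{thm:local} and \ref{thm:log} show in what sense the bound is optimal.

Under a linear error bound, for example, the mean squared error is $\mathcal O(\log k/k)$. The method of \cite{RYY} cannot achieve $o(k^{-1/2})$ on this class (Theorem~\ref{thm:fixed}). The best anytime last-iterate results that we know for the class give $\mathcal O(k^{-1/2})$ for the squared distance to the solution set, and they require smoothness \cite{Sohrabi,KA}.

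\paragraph{Prior work.}
Anchoring originates with Halpern \cite{Halpern}. Related stochastic schemes with Tikhonov or proximal terms were shown to converge almost surely for Lipschitz operators in \cite{KNS}. With exact Lipschitz gradients, the squared gradient norm is now known to decay as $\mathcal O(1/k)$ with anchoring alone \cite{Surina,CZ}, and as $\mathcal O(1/k^2)$ with an added extragradient step \cite{YR}.

With noisy Lipschitz gradients, the best anytime last-iterate rate we know for the residual norm is $\mathcal O(k^{-1/4})$ \cite{Sohrabi,ZLS,KA}. In terms of distance this gives $\psi(\mathcal O(k^{-1/4}))$. Kim and Alacaoglu \cite{KA} also reach $\mathcal O(k^{-1/2})$ with a two-point oracle that is Lipschitz in mean square. Such an oracle is not available in our setting.

Recursive regularization \cite{AZ} uses a budget of $k$ samples to return one point with residual $\tilde{\mathcal O}(k^{-1/2})$. It has been developed for smooth minimax problems \cite{CL,Alacaoglu} and, through the Moreau envelope, for nonsmooth minimization \cite{DD}. In the smooth case the returned point therefore meets the target above up to logarithms. Those results do not cover nonsmooth games, and their guarantees concern the output rather than the sequence of query points.

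\section{Stochastic subgradient descent with a fixed anchor}
\label{s:fixed}
Let $L:\R^m\times\R^n\to\R$, and let $\cZ=\mathcal X\times\mathcal U$ be closed and convex. We study $\min_{x\in\mathcal X}\max_{u\in\mathcal U}L(x,u)$ under the assumption
\begin{equation}
\text{$L$ is convex-concave, and its set $\cZ_\star$ of saddle points on $\cZ$ is nonempty.}\tag{A0}\label{A0}
\end{equation}
For $z=(x,u)$, put
\[
G(z)=\partial_xL(x,u)\times\partial_u(-L)(x,u),\qquad A=G+N_\cZ,
\]
where $N_\cZ$ is the normal cone. Then $\cZ_\star=A^{-1}(0)$. Fix a starting point $z_0\in\cZ$, and let $z_\star$ be its projection onto $\cZ_\star$. Write $D=\|z_0-z_\star\|$ and $d(z)=\dist(z,\cZ_\star)$.

We access $L$ through a measurable oracle $g(z;\omega)$, called with IID samples $\omega_0,\omega_1,\dots$. We assume that for some $R>0$,
\begin{equation}
\E_\omega g(z;\omega)\in G(z),\qquad \E_\omega\|g(z;\omega)\|^2\le R^2(1+\|z-z_0\|)^2\qquad\forall z\in\cZ.\tag{A1}\label{A1}
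\end{equation}
The setting of \cite{RYY} has $\cZ=\R^{m+n}$, and its moment assumption implies \eqref{A1} by \cite[Lemma 3]{RYY}. The method analyzed there is
\[
z_{k+1}=z_k-\frac{1-p}{(k+1)^p}g(z_k;\omega_k)+\frac{(1-p)\gamma}{(k+1)^{1-\varepsilon}}(z_0-z_k).\tag{SSSGD-A}
\]

We measure the difficulty of a problem by the modulus
\begin{equation}
\psi_b(\eta)=\max\big\{d(z)\;:\;\|z-z_\star\|\le b,\ \ \dist(0,A(z))\le\eta\big\}.\label{eq:psi}
\end{equation}
It is nondecreasing in both arguments. Under \eqref{A0} alone, $\psi_b(\eta)\to0$ as $\eta\to0$ for each finite $b$; see Appendix~\ref{s:prelim}.

For $L(x,u)=xu$ we have $\psi_b(\eta)=\min\{b,\eta\}$, so the target mean squared error is $1/k$. SSSGD-A misses it for all parameters, including the value $\varepsilon=0$ that \cite{RYY} conjectures to be admissible.

\begin{theorem}\label{thm:fixed}
Let $L(x,u)=xu$ on $\R^2$, let $z_0\ne0$, and let the oracle add standard Gaussian noise to $G$. For all $p\in(0,1)$, $\varepsilon\in[0,1)$, and $\gamma>0$, SSSGD-A satisfies
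\[
\limsup_{k\to\infty}\sqrt k\;\E\|z_k-z_\star\|^2>0.
\]
\end{theorem}

The reason is that the anchor stays far from the solution. A strong pull biases the iterates, and a weak pull lets noise accumulate.

\section{Stochastic subgradient descent with re-anchoring}
\label{s:re}
Choose $q\ge1$ and a positive nondecreasing sequence $\ell_0,\ell_1,\dots$, which serves as a guess for $R$. From now on $\gamma=2^{22}$. Divide time into stages, where stage $s$ consists of the iterations $k_s\le k<k_{s+1}$ and
\[
k_0=0,\qquad k_{s+1}=k_s+N_s,\qquad N_s=\gamma^2+\left\lfloor\frac{k_s}{64q\log(k_s+3)}\right\rfloor .
\]
The anchor of stage $s$ is its first iterate $a_s=z_{k_s}$. Put $\nu_s=1+\|a_s-z_0\|$. During stage $s$, \emph{Re-anchored Simultaneous Stochastic SubGradient Descent} performs
\[
z_{k+1}=\Pi_\cZ\big(z_k-\alpha_sg(z_k;\omega_k)+\beta_s(a_s-z_k)\big),\tag{SSSGD-R}
\]
where $\Pi_\cZ$ is the projection onto $\cZ$ and
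\[
\alpha_s=\frac{r_s}{\ell_{k_s}(\nu_s+r_s)\sqrt{N_s}},\qquad \beta_s=\frac{\gamma}{N_s}.
\]
The \emph{scale} $r_s$ starts at $r_0=1$ and is updated by
\begin{equation}
r_{s+1}=\max\big\{\|a_{s+1}-a_s\|,\ r_s/4,\ k_{s+1}^{-2q-1}\nu_s\big\}.\label{eq:scale}
\end{equation}
Thus the scale is the last displacement of the anchor, with two safeguards against collapse. Each iteration makes one oracle call.

\subsection{Continuous-time illustration}
This subsection is motivation and is not used in the proofs. Suppose that $G$ is smooth and that there is no constraint and no noise. After rescaling time, one stage follows
\[
\dot z(t)=-\tau G(z(t))+a-z(t),\qquad z(0)=a,\qquad 0\le t\le\gamma,
\]
with $\tau=\alpha/\beta$. The rest point is $\zeta=(I+\tau G)^{-1}(a)$, and monotonicity gives
\[
\frac{d}{dt}\frac12\|z(t)-\zeta\|^2\le-\|z(t)-\zeta\|^2 .
\]
So a stage approximates one proximal step.

Write $\tau_s=r_s/\eta$. Then $\eta$ is of order $\ell_{k_s}/\sqrt{N_s}$, the smallest gradient norm that the samples of one stage can detect. Since $a_s-\zeta_s=\tau_sG(\zeta_s)$, the rule \eqref{eq:scale} without its safeguards reads
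\[
r_{s+1}\approx r_s\,\frac{\|G(\zeta_s)\|}{\eta}.
\]
The scale grows geometrically while the gradient is detectable. It cannot outgrow the distance to $\cZ_\star$, because no proximal step is longer than that distance. Within logarithmically many stages, the gradient must therefore fall to order $\eta$. The distance is then at most $\psi(\mathcal O(\eta))$.

Noise adds a small multiple of $r_s^2$ to the expected squared distance. The preceding proximal step had length about $r_s$ and removed a larger multiple of $r_s^2$. This is why accuracy, once reached, is kept at all later iterations.

\subsection{Discrete-time convergence analysis}
Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\begin{theorem}\label{thm:main}
Assume \eqref{A0} and \eqref{A1}. Suppose that $\ell_k\ge R$ for all large $k$ and that $\ell_k^2(\log k)/k\to0$. Run SSSGD-R, and put $\rho=1+D+\sup_k\|z_k-z_\star\|$.
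\begin{itemize}
\item[(a)] The iterates converge almost surely and in $L^2$ to a random saddle point $z_\infty$. Moreover $\E\rho^2<\infty$, and $\E\rho^2\le C(1+D)^2$ if $\ell_0\ge R$.
\item[(b)] Let $k\ge2$ satisfy $k\ge Cq\log k$ and $\ell_{\lceil k/2\rceil}\ge R$. With $\eta_k=C\ell_k\sqrt{q\log k/k}$,
\begin{equation}
\E\Big[\sup_{j\ge k}\|z_j-z_\infty\|^2\Big]\le C\,\E\big[\psi_\rho(\rho\eta_k)^2\big]+\frac{C(1+D)^2\,\E\rho^2}{k^{2q}}.\label{eq:main}
\end{equation}
\item[(c)] For the same $k$ and every $b>0$, inequality \eqref{eq:main} also holds with the left expectation restricted to the event $\{\rho\le b\}$ and with $\psi_b(b\eta_k)$ in place of $\psi_\rho(\rho\eta_k)$.
\end{itemize}
\end{theorem}

If $R$ is known, take $\ell_k=R$. Otherwise take a slowly divergent sequence such as $\ell_k=\log\log(k+16)$. The method then uses no problem constants, just like SSSGD-A. In neither case does it use $D$ or $\psi$.

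\begin{corollary}\label{cor}
Assume \eqref{A0} and \eqref{A1}, and take $\ell_k=R$.
\begin{itemize}
\item[(i)] If $d(z)\le\kappa\,\dist(0,A(z))$ on $\cZ$ for some $\kappa$, then $\E\|z_k-z_\infty\|^2=\mathcal O(\log k/k)$.
\item[(ii)] Let $\theta>0$, and suppose that $\psi_b(\eta)=\mathcal O(\eta^\theta)$ as $\eta\to0$ for each $b$. Then
\[
\|z_k-z_\infty\|^2=\mathcal O\big((\log k/k)^\theta+k^{-2q}\big)
\]
in probability. If $\cZ$ is bounded, the same rate holds in expectation.
\end{itemize}
\end{corollary}

Part (ii) applies with $\theta=1$ whenever the graph of $A$ is a finite union of polyhedra, since $A^{-1}$ is then upper Lipschitz at $0$ \cite{Robinson}. This covers matrix games and the Lagrangians of linear and convex quadratic programs. For sharp costs such as $|x|-|u|$, the modulus vanishes near $0$ and the rate is $k^{-2q}$. One method attains all of these rates without being told which case it is in.

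\paragraph{Further discussion.}
The limit of SSSGD-R need not be the saddle point nearest to $z_0$, which is the one SSSGD-A selects. Theorem~\ref{thm:main} concerns distances, and we do not claim a better worst-case rate for residuals or duality gaps. The numerical constants were chosen to keep the proof short and are far too large for practical use.

\paragraph{Related prior work.}
The outer loop is an inexact proximal point method \cite{Rockafellar76}, and periodically updated anchors have been used for learning in games \cite{Abe}. Setting a learning rate to a travelled distance divided by a gradient scale is the idea behind parameter-free SGD \cite{CH,DoG}. Our rule uses only the latest displacement, so the scale can shrink as well as grow.

Juditsky and Nesterov \cite{JN} use restarts to adapt to unknown uniform convexity in minimization. Hsieh et al.\ \cite{Hsieh} prove almost sure convergence of a two-stepsize extragradient method for Lipschitz operators. Under the error bound of Corollary~\ref{cor}(i), their rate for the squared distance is $\mathcal O(k^{-1/3})$. For affine operators and suitably tuned steps it is $\mathcal O(1/k)$, which is better than ours by a logarithm in that special case.

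\section{Lower bounds}
\label{s:lower}
A \emph{$k$-query algorithm} is any adaptive, possibly randomized rule that calls the oracle at $k$ points of $\cZ$ and returns a point. A lower bound for a single problem is impossible, since an algorithm could have the answer built in. We therefore pair the given problem with one nearby alternative.

\begin{theorem}\label{thm:local}
Let $L$ satisfy \eqref{A0} and admit an oracle satisfying \eqref{A1}. Fix $b,\sigma>0$ and $k\ge1$. There exist a cost $L'$ satisfying \eqref{A0} and oracles for $L$ and $L'$ with the following properties.
\begin{itemize}
\item[(i)] Both oracles satisfy \eqref{A1} for some $R$ and have additive Gaussian noise of total variance $\sigma^2$. Their means differ by at most $\sigma/\sqrt k$ everywhere.
\item[(ii)] For every $k$-query algorithm, on at least one of the two problems, the distance from the output to the saddle set is at least $\frac12\psi_b\big(\sigma/(2\sqrt k)\big)$ with probability at least $1/4$. Here $\psi_b$ is the modulus of $L$.
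\end{itemize}
\end{theorem}

So the same function $\psi$ governs the upper and lower bounds on every problem. Its two arguments differ by the factor $\sqrt{q\log k}$, and by the use of the second-moment bound $R\rho$ in place of $\sigma$. The next result shows that the first difference is unavoidable.

\begin{theorem}\label{thm:log}
Let $q\ge1$, $k\ge\max\{256,q\log k\}$, and $\eta=\frac12\sqrt{q\log k/k}$. There is a family of problems on $\cZ=[0,1]\times\{0\}$ that satisfy \eqref{A0} and \eqref{A1} with $R=2$ and have $\psi_b(\eta')=0$ for all $b$ and all $\eta'<\eta$, such that the output $\hat z$ of any $k$-query algorithm obeys
\[
\E\, d(\hat z)^2\ge k^{-q}/32
\]
on some member of the family.
\end{theorem}

Suppose that some algorithm satisfied \eqref{eq:main} on all problems with a sequence $\eta_k=o(\sqrt{\log k/k})$. On this family $\rho\le3$, so its error would be $\mathcal O(k^{-2q})$. This contradicts Theorem~\ref{thm:log} for large $k$.

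\paragraph{Related prior work.}
The benchmark is due to Zhu, Chatterjee, Duchi, and Lafferty \cite{Zhu}. They introduced a modulus of this kind for convex minimization, related it to the hardest local alternative, and attained it up to logarithms in one dimension by binary search. Theorem~\ref{thm:local} adapts their two-point argument, and Theorem~\ref{thm:main} attains the benchmark in every dimension and for games. Theorem~\ref{thm:log} uses the familiar information bound for noisy binary search \cite{KK}.

\section{Conclusion}
Moving the anchor, and tying the learning rate to its displacement, turns the qualitative theorem of \cite{RYY} into an instance-optimal one without further assumptions. The proof of Theorem~\ref{thm:main} uses $L$ only through the maximal monotonicity of $A$. It therefore also covers monotone variational inequalities and convex minimization.

Two questions remain open. One is whether the logarithm can be removed adaptively on problems whose modulus is a power. The other is whether, for smooth costs, the second-moment bound can be replaced by the noise variance at the price of a lower-order term.

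\appendix

\section{Notation and preliminaries}
\label{s:prelim}
We use the following standard facts \cite{Rockafellar70,BC}. The operator $A$ is maximal monotone, so its graph is closed and $\cZ_\star$ is closed and convex. For $\tau>0$, the point $\zeta=(I+\tau A)^{-1}(a)\in\cZ$ is well defined and continuous in $(a,\tau)$. It satisfies $(a-\zeta)/\tau\in A(\zeta)$ and
\begin{equation}
\|\zeta-w\|^2+\|a-\zeta\|^2\le\|a-w\|^2\qquad\forall w\in\cZ_\star.\label{eq:firm}
\end{equation}
In particular, $\|a-\zeta\|\le d(a)$ and $d(\zeta)\le d(a)$.

Since the graph of $A$ is closed, the set in \eqref{eq:psi} is compact, and the maximum is attained. As $\eta\to0$, every cluster point of the maximizers is a zero of $A$. Hence $\psi_b(\eta)\to0$.

Let $\cF_k=\sigma(\omega_0,\dots,\omega_{k-1})$. For a stage index $s$, write $\E_s=\E[\,\cdot\mid\cF_{k_s}]$ and $|Y|_s=(\E_sY^2)^{1/2}$. For an event $B$, write $\E[Y;B]=\E[Y\mathbf 1_B]$.

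\begin{lemma}\label{lem:max}
Let $X_i$ be square-integrable random vectors and $c_i\ge0$ random variables, both adapted to a filtration $(\mathcal H_i)$. If $\E[\|X_{i+1}\|^2\mid\mathcal H_i]\le\|X_i\|^2+c_i$ for all $i$, then
\[
\E\sup_i\|X_i\|^2\le C\,\E\Big[\|X_0\|^2+\sum_i\big(c_i+\|X_{i+1}-X_i\|^2\big)\Big].
\]
The same inequality holds conditionally on $\mathcal H_0$.
\end{lemma}
\begin{proof}
By monotone convergence, it suffices to treat a finite sequence. Put $\xi_i=X_{i+1}-X_i$ and $\bar\xi_i=\E[\xi_i\mid\mathcal H_i]$. The hypothesis gives $2\langle X_i,\bar\xi_i\rangle\le c_i$, so
\[
\|X_j\|^2\le\|X_0\|^2+\sum_{i<j}(c_i+\|\xi_i\|^2)+2M_j,\qquad M_j=\sum_{i<j}\langle X_i,\xi_i-\bar\xi_i\rangle .
\]
Davis's inequality \cite{Davis} states that a martingale with $M_0=0$ satisfies $\E\max_j|M_j|\le C\,\E(\sum_j(M_{j+1}-M_j)^2)^{1/2}$. Therefore
\[
\E\max_j|M_j|\le C\,\E\Big[\max_i\|X_i\|\Big(\sum_i\|\xi_i-\bar\xi_i\|^2\Big)^{1/2}\Big]
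\le\frac14\E\max_i\|X_i\|^2+C^2\,\E\sum_i\|\xi_i\|^2 .
\]
Substitute this into the previous display and rearrange. For the conditional version, multiply $X_i$ and $c_i$ by the indicator of an event in $\mathcal H_0$.
\end{proof}

\section{Analysis of Theorem~\ref{thm:fixed}}
Identify $(x,u)$ with $x+\mathrm iu$, so that $G(z)=-\mathrm iz$ and $z_\star=0$. In this section only, let $\alpha_k=(1-p)(k+1)^{-p}$ and $\beta_k=(1-p)\gamma(k+1)^{\varepsilon-1}$. The mean $\bar z_k=\E z_k$ and the variance $v_k=\E|z_k-\bar z_k|^2$ satisfy
\begin{align*}
\bar z_{k+1}-z_0&=(1-\beta_k)(\bar z_k-z_0)+\mathrm i\alpha_k\bar z_k,\\
v_{k+1}&=\big((1-\beta_k)^2+\alpha_k^2\big)v_k+2\alpha_k^2\ \ge\ v_k-2\beta_kv_k+2\alpha_k^2 .
\end{align*}
Suppose for contradiction that $|\bar z_k|^2+v_k=o(k^{-1/2})$.

If $p+\varepsilon\ge3/4$, then $\alpha_k|\bar z_k|=o(\beta_k)$. Since $\beta_k\to0$ and $\sum_k\beta_k=\infty$, the first recursion gives $\bar z_k\to z_0\ne0$. This contradicts $\bar z_k\to0$.

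If $p+\varepsilon<3/4$, then $\beta_kv_k=o(k^{\varepsilon-3/2})=o(\alpha_k^2)$. So $v_k$ is eventually strictly increasing. This contradicts $v_k\to0$.\hfill$\blacksquare$

\section{Analysis of Theorem~\ref{thm:main}}
\paragraph{Proof outline.}
Lemma~\ref{lem:stage} compares one stage with a proximal step. Lemma~\ref{lem:stable} shows that if the distance and the scale are both small at some stage, then all later iterates stay near one saddle point. Lemma~\ref{lem:drift} gives a potential that contracts until they are both small. The main proof applies these results to the stages between iterations $k/2$ and $k$.

\paragraph{Preliminary definitions.}
Put
\begin{gather*}
\tau_s=\alpha_s/\beta_s,\qquad \zeta_s=(I+\tau_sA)^{-1}(a_s),\qquad \mu_s=\|a_s-\zeta_s\|,\qquad d_s=d(a_s),\\
U_s=\sqrt{d_s^2+r_s^2},\qquad P_s=\frac{U_s^2}{r_s}=\frac{d_s^2}{r_s}+r_s .
\end{gather*}
These quantities are $\cF_{k_s}$-measurable, and
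\begin{equation}
\mu_s\le d_s\le P_s/2,\qquad r_s\le U_s\le P_s.\label{eq:order}
\end{equation}
Let $\delta=2^{-9}$, so that $15/\gamma\le\delta^2$. For $t\ge1$, let $f_t=k_t^{-2q-1}$. The $k_t$ with $t\ge1$ are distinct integers greater than $1$, so
\begin{equation}
F_s^2:=\sum_{t>s}f_t^2\le k_{s+1}^{-4q}\le1.\label{eq:F}
\end{equation}
Since $\alpha_s\le1/\ell_0$, assumption \eqref{A1} and induction show that every $z_k$ and every $r_s$ is square integrable. Let $s_0$ be the first stage with $\ell_{k_{s_0}}\ge R$. The three lemmas below concern stages $s\ge s_0$.

\subsection{Preliminary lemmas}
\begin{lemma}\label{lem:stage}
For every square-integrable, $\cF_{k_s}$-measurable $w\in\cZ_\star$,
\begin{align}
\E_s\|a_{s+1}-\zeta_s\|^2&\le\delta^2(\mu_s^2+r_s^2),\label{eq:s1}\\
\E_s\max_{k_s\le k\le k_{s+1}}\|z_k-a_s\|^2&\le C(\mu_s^2+r_s^2),\label{eq:s2}\\
\E_s\|a_{s+1}-w\|^2&\le\|a_s-w\|^2-\tfrac13\mu_s^2+\delta^2r_s^2.\label{eq:s3}
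\end{align}
\end{lemma}
\begin{proof}
We drop the stage subscript from $a,r,\nu,N,\alpha,\beta,\tau,\zeta,\mu$. For an iteration $k$ of the stage, put
\[
h_k=\alpha g(z_k;\omega_k)+\beta(z_k-a),\qquad \bar g_k=\E[g(z_k;\omega_k)\mid\cF_k]\in A(z_k).
\]
The definition of $\alpha$ gives $\alpha R(\nu+\|z_k-a\|)\le(r+\|z_k-a\|)/\sqrt N$. Also $\beta\le1/\sqrt N$, since $N\ge\gamma^2$. By \eqref{A1} and Minkowski's inequality,
\begin{equation}
\E[\|h_k\|^2\mid\cF_k]\le\frac{(r+2\|z_k-a\|)^2}{N}\le\frac5N\big(r^2+\|z_k-a\|^2\big).\label{eq:h}
\end{equation}
The projection is nonexpansive, so for $y\in\{\zeta,w\}$,
\begin{equation}
\E[\|z_{k+1}-y\|^2\mid\cF_k]\le\|z_k-y\|^2-2\beta\langle\tau\bar g_k+z_k-a,\,z_k-y\rangle+\frac5N\big(r^2+\|z_k-a\|^2\big).\label{eq:step}
\end{equation}

First take $y=\zeta$. Since $(a-\zeta)/\tau\in A(\zeta)$, monotonicity shows that the inner product is at least $\|z_k-\zeta\|^2$. Using $\|z_k-a\|^2\le2\|z_k-\zeta\|^2+2\mu^2$ and $10/N\le\beta$, we get
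\begin{equation}
\E[\|z_{k+1}-\zeta\|^2\mid\cF_k]\le(1-\beta)\|z_k-\zeta\|^2+\frac{10}N(\mu^2+r^2).\label{eq:contract}
\end{equation}
Iterating gives
\begin{equation}
\E_s\|z_{k_s+i}-\zeta\|^2\le(1-\beta)^i\mu^2+\frac{10}\gamma(\mu^2+r^2),\qquad 0\le i\le N.\label{eq:track}
\end{equation}
Since $(1-\beta)^N\le\exp(-\gamma)\le1/\gamma$, the case $i=N$ proves \eqref{eq:s1}.

By \eqref{eq:h} and \eqref{eq:track}, $\E_s\|z_{k+1}-z_k\|^2\le\E_s\|h_k\|^2\le C(\mu^2+r^2)/N$. By \eqref{eq:contract}, Lemma~\ref{lem:max} applies to $X_i=z_{k_s+i}-\zeta$ and gives $\E_s\max_i\|X_i\|^2\le C(\mu^2+r^2)$. Since $\|a-\zeta\|=\mu$, this proves \eqref{eq:s2}.

Now take $y=w$, and put $Y_k=\|z_k-w\|^2-\|a-w\|^2$. We have $\langle\bar g_k,z_k-w\rangle\ge0$ and $2\langle z_k-a,z_k-w\rangle=Y_k+\|z_k-a\|^2$. Since $5/N\le0.1\beta$, inequality \eqref{eq:step} yields
\begin{align*}
\E[Y_{k+1}\mid\cF_k]&\le(1-\beta)Y_k+\beta\Big(-0.9\|z_k-a\|^2+\frac5\gamma r^2\Big)\\
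&\le(1-\beta)Y_k+\beta\Big(-0.45\mu^2+\|z_k-\zeta\|^2+\frac5\gamma r^2\Big).
\end{align*}
The second line uses $\|z_k-a\|^2\ge\mu^2/2-\|z_k-\zeta\|^2$. Iterate from $Y_{k_s}=0$ and insert \eqref{eq:track}:
\[
\E_sY_{k_{s+1}}\le\Big(-0.45\big(1-\exp(-\gamma)\big)+\gamma(1-\beta)^{N-1}+\frac{10}\gamma\Big)\mu^2+\frac{15}\gamma r^2 .
\]
Since $(1-\beta)^{N-1}\le\exp(1-\gamma)$, the coefficient of $\mu^2$ is less than $-1/3$. This proves \eqref{eq:s3}.
\end{proof}

\begin{lemma}\label{lem:stable}
If $w$ is the projection of $a_s$ onto $\cZ_\star$, then
\[
\E_s\sup_{k\ge k_s}\|z_k-w\|^2\le C\big(U_s^2+F_s^2\nu_s^2\big).
\]
\end{lemma}
\begin{proof}
Let $H=U_s^2+F_s^2\nu_s^2$ and $t\ge s$. By \eqref{eq:scale} and \eqref{eq:s1},
\[
\E_tr_{t+1}^2\le2\mu_t^2+2\delta^2(\mu_t^2+r_t^2)+\frac{r_t^2}{16}+f_{t+1}^2\nu_t^2\le3\mu_t^2+\frac{r_t^2}8+f_{t+1}^2\nu_t^2 .
\]
Define $V_t=\|a_t-w\|^2+r_t^2/12$. Since $\nu_t\le\nu_s+d_s+\|a_t-w\|$, we have $\nu_t^2\le3(\nu_s^2+d_s^2+V_t)$. Add one twelfth of the last display to \eqref{eq:s3}, and use $\delta^2\le1/96$:
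\begin{equation}
\E_tV_{t+1}\le(1+f_{t+1}^2)V_t-\frac1{16}(\mu_t^2+r_t^2)+f_{t+1}^2(\nu_s^2+d_s^2).\label{eq:V}
\end{equation}
We have $V_s\le H$. By \eqref{eq:F}, we also have $F_s^2(\nu_s^2+d_s^2)\le H$ and $\prod_{t>s}(1+f_t^2)\le3$. Iterating \eqref{eq:V} without its negative term therefore gives $\E_sV_t\le6H$. Summing \eqref{eq:V} then gives
\begin{equation}
\sum_{t\ge s}\E_s(\mu_t^2+r_t^2)\le128H.\label{eq:sum}
\end{equation}

By \eqref{eq:s3}, Lemma~\ref{lem:max} applies to the sequence $a_t-w$, $t\ge s$, with $c_t=\delta^2r_t^2$. Its increments have norm at most $r_{t+1}$, so \eqref{eq:sum} gives $\E_s\sup_{t\ge s}\|a_t-w\|^2\le CH$. Finally,
\[
\sup_{k\ge k_s}\|z_k-w\|^2\le2\sup_{t\ge s}\|a_t-w\|^2+2\sum_{t\ge s}\ \max_{k_t\le k\le k_{t+1}}\|z_k-a_t\|^2 .
\]
By \eqref{eq:s2} and \eqref{eq:sum}, the last sum has conditional expectation at most $CH$.
\end{proof}

\begin{lemma}\label{lem:drift}
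We have $|P_{s+1}|_s\le\frac34P_s$ on the $\cF_{k_s}$-measurable event where $f_{s+1}\nu_s\le U_s/2$ and at least one of the following holds:
\[
\text{(i)}\ \ d(\zeta_s)\le U_s/8,\qquad\qquad\text{(ii)}\ \ \mu_s>32r_s .
\]
\end{lemma}
\begin{proof}
Drop the subscript $s$, and write $+$ for $s+1$. Let $e=\|a_+-\zeta\|$. By \eqref{eq:s1} and \eqref{eq:order},
\[
|e|_s\le\delta\sqrt{\mu^2+r^2}\le\delta U\le\delta P .
\]
Since $d_+\le d(\zeta)+e$,
\[
P_+\le r_++\frac{2e^2}{r_+}+\frac{2d(\zeta)^2}{r_+}.
\]
We bound the three terms in turn.

\emph{First term.} We have $\|a_+-a\|\le\mu+e\le P/2+e$. The other two entries in \eqref{eq:scale} are at most $P/2$. Hence $|r_+|_s\le(\frac12+\delta)P$.

\emph{Second term.} We have $e\le\|a_+-a\|+\mu\le r_++\mu$ and $r_+\ge r/4$. So $e^2/r_+\le e(1+4\mu/r)\le5eU/r$. Hence $|2e^2/r_+|_s\le10\delta U^2/r=10\delta P$.

\emph{Third term.} In case (i), it is at most $2(U^2/64)(4/r)=P/8$. In case (ii), the event $e\le\mu/2$ forces $r_+\ge\mu-e\ge16r$. On its complement, $2e/\mu>1$. So in either event
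\[
\frac1{r_+}\le\frac1{16r}+\frac4r\cdot\frac{2e}\mu .
\]
In case (ii) we also have $|e|_s\le\frac32\delta\mu$. Together with $d(\zeta)^2/r\le P$, this gives $|2d(\zeta)^2/r_+|_s\le(\frac18+24\delta)P$.

By Minkowski's inequality, $|P_+|_s\le(\frac58+35\delta)P\le\frac34P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{The radius.}
Lemma~\ref{lem:stable} at stage $s_0$, together with square integrability of the finitely many earlier iterates, gives $\E\rho^2<\infty$. If $\ell_0\ge R$, then $s_0=0$, $U_0^2=1+D^2$, and $\nu_0=1$. In that case the lemma gives $\E\rho^2\le C(1+D)^2$.

Let $\rho_s=1+D+\max_{t\le s}\|a_t-z_\star\|$, which is $\cF_{k_s}$-measurable and at most $\rho$. Then $\nu_s\le\rho_s$ and $d_s\le\rho_s$. Induction on \eqref{eq:scale} gives $r_s\le2\rho_s$, so $U_s\le3\rho_s$.

\paragraph{The stages between $k/2$ and $k$.}
Fix $k\ge2$ with $k\ge64\gamma^2q\log k$ and $\ell_{\lceil k/2\rceil}\ge R$. In particular $k\ge6$. The function $t/\log(t+3)$ is increasing on $t\ge0$, so
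\[
N_s\le\bar N:=\frac k{32q\log k}\quad\text{if }k_s\le k,\qquad\quad N_s\ge\frac k{128q\log k}\quad\text{if }k_s\ge k/2 .
\]
Let $s_1$ be the first stage with $k_{s_1}\ge k/2$, and let $s_2$ be the last with $k_{s_2}\le k$. Then $s_1\ge\max\{s_0,1\}$. Since $k_{s_1}\le k/2+\bar N$ and $k_{s_2}\ge k-\bar N$,
\begin{equation}
s_2-s_1\ge16q\log k-2.\label{eq:count}
\end{equation}
For $s\ge s_1$, inequality \eqref{eq:F} gives $f_{s+1}\le F_s\le(k/2)^{-2q}\le k^{-q}$.

Put $\eta_k=96\gamma\ell_k\sqrt{128q\log k/k}$, and define the nondecreasing function
\[
\Psi(b)=\psi_b(b\eta_k)+bk^{-q}.
\]
Suppose that $s_1\le s\le s_2$ and $\mu_s\le32r_s$. Then
\[
\dist(0,A(\zeta_s))\le\frac{\mu_s}{\tau_s}\le\frac{32\gamma\ell_k(\nu_s+r_s)}{\sqrt{N_s}}\le\rho_s\eta_k .
\]
Also $\|\zeta_s-z_\star\|\le\rho_s$ by \eqref{eq:firm}. By the definition of $\psi$, we have shown that for these stages
\begin{equation}
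\mu_s\le32r_s\quad\Longrightarrow\quad d(\zeta_s)\le\Psi(\rho_s).\label{eq:hit}
\end{equation}

\paragraph{Reaching the target accuracy.}
Let $T$ be the first $s\in[s_1,s_2]$ with $U_s\le8\Psi(\rho_s)$, and let $T=\infty$ if there is none. Take $s_1\le s<s_2$. On $\{T>s\}$ we have $f_{s+1}\nu_s\le\Psi(\rho_s)<U_s/8$. By \eqref{eq:hit}, Lemma~\ref{lem:drift} applies on this event. Therefore
\begin{equation}
\E[P_{s+1}^2;\,T>s+1]\le\frac9{16}\,\E[P_s^2;\,T>s].\label{eq:geo}
\end{equation}

To bound the initial potential, use the third entry of \eqref{eq:scale}:
\[
d_{s_1-1}\le(1+D)\nu_{s_1-1}\le(1+D)k^{3q}r_{s_1}.
\]
Hence $U_{s_1}\le d_{s_1-1}+2r_{s_1}\le3(1+D)k^{3q}r_{s_1}$. Since also $U_{s_1}\le3\rho$, we get $P_{s_1}\le9(1+D)k^{3q}\rho$. By \eqref{eq:count}, $(9/16)^{s_2-s_1}\le4k^{-8q}$. Iterating \eqref{eq:geo} and using $U_{s_2}\le P_{s_2}$ now gives
\begin{equation}
\E[U_{s_2}^2;\,T=\infty]\le C(1+D)^2k^{-2q}\,\E\rho^2.\label{eq:miss}
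\end{equation}

\paragraph{Keeping the accuracy.}
Define
\[
\Theta_k=\inf_{w\in\cZ_\star}\sup_{j\ge k}\|z_j-w\|,\qquad S=\min\{T,s_2\},
\]
and fix $b\in(0,\infty]$. We have $k_S\le k$ and $\{\rho\le b\}\subseteq\{\rho_S\le b\}$. Apply Lemma~\ref{lem:stable} on each of the $\cF_{k_s}$-measurable events $\{S=s,\ \rho_s\le b\}$, and sum over $s$:
\[
\E[\Theta_k^2;\,\rho\le b]\le C\,\E\big[U_S^2+k^{-2q}\rho_S^2;\,\rho_S\le b\big].
\]
If $T<\infty$, then $U_S\le8\Psi(\rho_S)$. The event $T=\infty$ is covered by \eqref{eq:miss}. With $\rho'=\min\{\rho,b\}$, we conclude that
\begin{equation}
\E[\Theta_k^2;\,\rho\le b]\le C\,\E\big[\psi_{\rho'}(\rho'\eta_k)^2\big]+C(1+D)^2k^{-2q}\,\E\rho^2.\label{eq:final}
\end{equation}

\paragraph{Convergence.}
For finite $b$, the right side of \eqref{eq:final} tends to $0$ as $k\to\infty$, because $\eta_k\to0$. The sequence $\Theta_k$ is nonincreasing, so it tends to $0$ almost surely on $\{\rho\le b\}$. Since $\rho$ is almost surely finite, $\Theta_k\to0$ almost surely.

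It follows that $(z_k)$ is almost surely a Cauchy sequence with limit $z_\infty\in\cZ_\star$, and
\[
\sup_{j\ge k}\|z_j-z_\infty\|\le2\Theta_k\le2\rho .
\]
Dominated convergence gives convergence in $L^2$, which completes (a). Parts (b) and (c) follow from \eqref{eq:final} with $b=\infty$ and $b<\infty$, respectively.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}
In (i), we have $\psi_\rho(\rho\eta_k)\le\kappa\rho\eta_k$. The claim follows from Theorem~\ref{thm:main}(b) and $\E\rho^2<\infty$.

In (ii), choose $b$ so large that $\mathbb P(\rho>b)$ is as small as desired. Then apply Theorem~\ref{thm:main}(c) and Markov's inequality. If $\cZ$ is bounded, take $b=1+2\,\mathrm{diam}(\cZ)$, for which $\rho\le b$ always holds.\hfill$\blacksquare$

\section{Analysis of Theorems~\ref{thm:local} and \ref{thm:log}}
Both proofs use the chain rule for the Kullback--Leibler divergence. If the laws of two oracles have divergence at most $K$ at every query point, then the laws of the transcripts of a $k$-query algorithm have divergence at most $kK$.

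\subsection{Proof of Theorem~\ref{thm:local}}
Let $\Delta=\psi_b(\sigma/(2\sqrt k))$. Choose $z'=(x',u')$ and $v=(v_x,v_u)\in A(z')$ with $d(z')=\Delta$ and $\|v\|\le\sigma/(2\sqrt k)$. Let $\phi(y)=\sqrt{1+\|y\|^2}$. For $t>0$, define
\[
L'(x,u)=L(x,u)-\langle v_x,x\rangle+\langle v_u,u\rangle+t\phi(x-x')-t\phi(u-u').
\]
This function is convex-concave. Its operator is $A-v+tQ$, where $Q(z)=(\nabla\phi(x-x'),\nabla\phi(u-u'))$. The map $Q$ is strictly monotone, vanishes at $z'$, and has norm at most $\sqrt2$. Hence $z'$ is the unique saddle point of $L'$.

Let $\hat v$ be a unit vector with $v=\|v\|\hat v$, and put
\[
\Sigma=\frac{\sigma^2}2\Big(\hat v\hat v^T+\frac I{m+n}\Big).
\]
Then $\Sigma$ has trace $\sigma^2$, and $\|\Sigma^{-1/2}v\|\le1/\sqrt{2k}$. Choose $t$ so small that for all $z$,
\[
\|tQ(z)-v\|\le\sigma/\sqrt k,\qquad\|\Sigma^{-1/2}(tQ(z)-v)\|\le1/\sqrt k .
\]
Let $\bar g(z)$ be the mean of the given oracle for $L$, and let $\xi\sim\mathcal N(0,\Sigma)$. Use the oracle $\bar g(z)+\xi$ for $L$ and the oracle $\bar g(z)-v+tQ(z)+\xi$ for $L'$. These satisfy (i).

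The divergence per query is at most $1/(2k)$, so the divergence between the transcripts is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every output $\hat z$ satisfies $d(\hat z)\ge\Delta/2$ or $\|\hat z-z'\|\ge\Delta/2$. Therefore
\[
\mathbb P_L\big(d(\hat z)\ge\Delta/2\big)+\mathbb P_{L'}\big(\|\hat z-z'\|\ge\Delta/2\big)\ge1/2,
\]
which proves (ii).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:log}}
Let $y$ range over $M=\lceil k^{q/2}\rceil+1$ equally spaced points of $[0,1]$, including the endpoints. Then $M\ge16$, and the spacing is at least $k^{-q/2}/2$. Consider
\[
L_y(x,u)=\eta|x-y|,\qquad g(z;\xi)=\big(\eta\,\mathrm{sign}(x-y)+\xi,\ 0\big),\qquad\xi\sim\mathcal N(0,1).
\]
The unique saddle point is $(y,0)$. Since $\eta\le1/2$, assumption \eqref{A1} holds with $R=2$. At every other point of $\cZ$, including the endpoints, all elements of $A(z)$ have norm at least $\eta$. Hence $\psi_b(\eta')=0$ for $\eta'<\eta$.

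Compare each oracle with the pure-noise oracle $(\xi,0)$. The divergence between the transcripts is at most
\[
K=\frac{k\eta^2}2=\frac{q\log k}8\le\frac{\log M}4 .
\]
By Fano's inequality, any estimator of a uniformly chosen $y$ is correct with probability at most $(K+\log2)/\log M\le1/2$. An output at distance less than $k^{-q/2}/4$ from $(y,0)$ identifies $y$. So for some $y$, we have $d(\hat z)\ge k^{-q/2}/4$ with probability at least $1/2$. For that $y$, $\E\,d(\hat z)^2\ge k^{-q}/32$.\hfill$\blacksquare$

\end{document}
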